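# Exponentially slow convergence in distribution of the high-dimensional Kohonen algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Sadeghi states that the Kohonen algorithm with a constant learning rate is aperiodic and uniformly ergodic in every data dimension $d>1$. We show how badly the rate can depend on $d$. Fix the network and the learning rate, let the stimuli be uniform on the unit ball, and let the winner have a larger gain than every other neuron. For large $d$ the mixing time is then at most $e^{Cd}$. It is at least $e^{cd}$ in two settings. The first consists of nearest-neighbor rules on connected regular networks, with any learning rate. The second consists of strictly positive neighborhood functions satisfying a transcendence condition, with any learning rate outside a set of Hausdorff dimension zero. It includes Gaussian neighborhoods of rational width on all finite square grids. In this second setting the best geometric rate is $1-e^{-\Theta(d)}$, and from every initial state the winners, with high probability, become periodic after boundedly many steps and stay so for an exponentially long time.

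**Key words and phrases.** Kohonen algorithm, uniform ergodicity, mixing time, high dimension, piecewise contraction.

## 1 Introduction

A Kohonen network consists of neurons $I=\{1,\dots,N\}$, $N\ge2$, with weight vectors $X_i$ in a data space $Q\subset\mathbb R^d$. At time $t$ an independent stimulus $v^t$ with distribution $P$ is presented. The winner $w_t$ is the neuron whose weight is nearest to $v^t$, with ties going to the lowest index. The weights become

$$X_i^{t+1}=X_i^t+\epsilon f_{w_ti}\,(v^t-X_i^t),\qquad i\in I. \tag{1}$$

Here $\epsilon\in(0,1)$ is the learning rate and $f$ is the neighborhood function. Except in Remark 2, $Q$ is the closed unit ball and $P$ is uniform on $Q$. We always assume

$$1=f_{ii}>f_{ij}\ge0\qquad (j\ne i). \tag{2}$$

Bouton and Pagès proved Doeblin recurrence for the ordered one-dimensional algorithm [3] and for the multidimensional algorithm without neighbors [4]; see also the survey [6]. Sadeghi [14] treated the multidimensional algorithm with neighbors. His main theorem bounds the distance to the invariant measure by $Rr^t$ with $r<1$. The dimension of the data plays no role in his argument beyond $d>1$, and $R$ and $r$ are not estimated.

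Since the algorithm is mostly applied to high-dimensional data, two questions arise. Can the constants also be chosen without regard to $d$, at least for the simplest data? And does aperiodicity describe what one sees in a run of reasonable length?

We answer both questions negatively. With $f$ and $\epsilon$ fixed and $d\to\infty$, the mixing time is at most exponential in $d$ (Theorem 1). It is exponential for nearest-neighbor rules on connected regular networks (Theorem 2). It is also exponential for positive neighborhood functions satisfying condition (H) of Section 3.4, for all $\epsilon$ outside a set of Hausdorff dimension zero (Theorem 3). In the latter case $1-r$ is exponentially small however large $R$ is allowed to be. We know of no earlier bound, upper or lower, on the dependence of these quantities on $d$.

**Methodology.** In high dimension a stimulus is almost orthogonal to all the weights, so a weight of nearly smallest norm wins. The squared norms then follow a deterministic piecewise contraction. Its periodic orbits trap the chain, and forgetting the phase requires a large deviation.

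The advantage of central points in nearest-neighbor searches is known as hubness [13]. Concentration of norms was used for Kohonen maps in [7], and a different high-dimensional failure, that of batch $k$-means, is proved in [10]. On regular networks our contraction realizes the classical sink reversal of acyclic orientations [2, 12].

For general networks we combine an entropy bound with a transversality estimate. This scheme comes from the theory of piecewise contractions [5, 8, 9]. In [8] it gives a zero-dimensional set of exceptional slopes for interval maps, and in [9] it is applied to multidimensional maps with moving discontinuity hyperplanes. Here the hyperplanes are fixed and one parameter changes all the maps, so both ingredients have to be proved anew. No result of [14] is used in the proofs.

## 2 Preliminaries

Let $K^t(x,\cdot)$ be the law of $X^t$ given $X^0=x$. We put $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$, which is half the norm used in [14], and define

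$$D(t)=\sup_{x,y\in Q^N}\|K^t(x,\cdot)-K^t(y,\cdot)\|,$$

$$\tau=\min\{t:D(t)\le\tfrac12\},\qquad r_*=\lim_{t\to\infty}D(t)^{1/t}.$$

The function $D$ is non-increasing and submultiplicative. If $D(m)<1$ for some $m$, there is a unique invariant probability $\pi$, and

$$D(t)/2\le\sup_x\|K^t(x,\cdot)-\pi\|\le D(t);$$

see [11, Chapter 16]. Thus $\tau$ is the mixing time, and $r_*$ is the infimum of the rates $r$ for which a uniform bound $Rr^t$ holds.

For a unit vector $e$ and $\eta>0$ we have

$$P(|\langle v,e\rangle|>\eta)\le2e^{-d\eta^2/2},\qquad P(|v|^2<1-\eta)\le e^{-d\eta/2}. \tag{3}$$

The first inequality follows from the spherical cap bound [1], and the second from $P(|v|\le a)=a^d$. The latter identity also shows that translating $P$ by a vector $y$ changes it by at most $d|y|$ in total variation.

Let $S$ be the shift on $I^{\mathbb Z}$. A *subshift* is a nonempty closed $S$-invariant set. We use the following standard facts [15].

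- Every subshift contains a minimal one. A letter occurring in a minimal subshift occurs in the past $(w_t)_{t<0}$ of each of its elements.
- The entropy of an invariant probability is the conditional entropy of $w_0$ given the past.
- If all invariant probabilities on a subshift have entropy zero, it has $e^{o(n)}$ words of length $n$. This is a case of the variational principle.

We also need a standard sublevel estimate.

**Lemma 1.** *Let $W$ be a compact metric space, $U\subset\mathbb C$ an open disc and $J\subset U$ a compact real interval. Let $H_w(\epsilon)$ be continuous on $W\times U$, with each $H_w$ holomorphic, real on $J$ and not identically zero. There are $C,M$ such that, for all small $\delta$ and all $w$, the set $\{\epsilon\in J:|H_w(\epsilon)|\le\delta\}$ is covered by $C$ intervals of length $C\delta^{1/M}$.*

**Proof.** The derivatives in $\epsilon$ are jointly continuous by Cauchy's formula. By compactness there are $M\ge1$ and $b>0$ with $\max_{0\le k\le M}|H_w^{(k)}(\epsilon)|\ge2b$ on $W\times J$. Hence $J$ splits into a fixed number of intervals on each of which, for each $w$, we have $|H_w^{(k)}|\ge b$ for some $k\le M$.

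Let $\delta<b$. If $k=0$, the sublevel set misses the interval. Otherwise Rolle's theorem shows that it has at most $k$ components there. If a component has length $l$, the mean value theorem for $k$-th differences gives $b(l/k)^k\le2^k\delta$. □

## 3 Basic properties of the algorithm in high dimension

All constants may depend on $N$, $f$ and $\epsilon$, but not on $d$.

### 3.1 Doeblin's condition

If the winners form the word $w_0\cdots w_{n-1}$, then (1) gives the convex combination

$$X_i^n=p_0(i)X_i^0+\sum_{t=0}^{n-1}b_t(i)\,v^t, \tag{4}$$

where

$$p_t(i)=\prod_{l=t}^{n-1}(1-\epsilon f_{w_li}),\qquad b_t=p_{t+1}-p_t .$$

We say that the word has *full rank* if the vectors $b_t$ span $\mathbb R^N$. Prefixing letters to a word retains these vectors and adds new ones.

**Lemma 2.** *There is a word of full rank containing every letter.*

**Proof.** Choose a word for which $V=\operatorname{span}\{b_t\}$ has maximal dimension. Put $a_w=(1-\epsilon f_{wi})_{i\in I}$ and multiply vectors coordinatewise. Let $\mu$ be any product of the $a_w$. If we prefix the corresponding letters, the new vectors $b_t$ sum to $p_0-p_0\mu$, which lies in $V$ by maximality.

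Since $(a_1\cdots a_N)^k\to0$, we get $p_0\in V$. Hence $p_0\mu\in V$ for all $\mu$, including the empty product. These products span an algebra which contains the constants and, by (2), separates the points of $I$. This algebra is $\mathbb R^N$. As $p_0$ has no zero coordinate, $V=\mathbb R^N$. Finally, prefix any missing letters. □

**Proposition 1.** *There are $n\in\mathbb N$ and $\delta\in(0,1)$ such that, for $d\ge2N+n$,*

$$D(N+n)\le1-\delta^{(2N+n)d}.$$

**Proof.** Let $\theta$ be the least nonzero value of $\epsilon|f_{wi}-f_{wj}|$. Suppose that a stimulus at distance at least $a$ from the linear span of the weights takes $x$ to $x'$. Distinguishing the cases $f_{wi}\ne f_{wj}$ and $f_{wi}=f_{wj}$, we find for $i\ne j$

$$|x_i'-x_j'|\ge\begin{cases}\theta a&\text{if }i\text{ or }j\text{ wins},\\ \min\{\theta a,\,(1-\epsilon)|x_i-x_j|\}&\text{in all cases.}\end{cases} \tag{5}$$

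Let $u$ be a word as in Lemma 2, of length $L\ge N$, and put $h=\theta(1-\epsilon)^{2L}/6$. We call

$$v=(1-h^2)x_i+he$$

a stimulus *aimed at* $i$ if $e$ is a unit vector orthogonal to all the weights. Such a stimulus satisfies $|v|^2\le1-h^2+h^4<1$ and $|v-x_i|^2\le h^2+h^4$. Moreover,

$$|v-x_j|^2\ge h^2+4h^4\quad\text{whenever } |x_i-x_j|\ge3h^2.$$

We can therefore choose $\delta\in(0,h/2)$, depending only on $h$, with two properties. The ball of radius $2\delta$ about $v$ lies in $Q$. Also, $i$ stays strictly nearer than every such $j$ when $v$ and the weights each move by at most $2\delta$.

*Step 1: separating the weights.* Call a step successful if its stimulus has distance at least $h/2$ from the span of the weights and its winner has not won before. Suppose the first $t<N$ steps are successful. By (5), every previous winner has distance at least $(\theta h/2)(1-\epsilon)^N\ge3h^2$ from all other neurons.

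Take a neuron $i$ which has not yet won. Every stimulus within $\delta$ of one aimed at $i$ gives a successful step, and these stimuli have probability $\delta^d$. So, from any initial state and with probability at least $\delta^{Nd}$, the state $X^N$ belongs to

$$G=\{x:\ |x_i-x_j|\ge(\theta h/2)(1-\epsilon)^L\text{ for all }i\ne j\}.$$

*Step 2: joining two states of $G$.* Let $x,y\in G$ and $n=kL$, with $k$ to be chosen. Take orthonormal vectors $e_0,\dots,e_{n-1}$ orthogonal to all $x_i$ and $y_i$. Define runs $X$ from $x$ and $Y$ from $y$ by aiming at the successive letters of $u^k$, using $e_t$ at time $t$.

Every letter occurs in any $L$ consecutive positions. By (5) and induction, the weights in each run stay at mutual distance at least $(\theta h/2)(1-\epsilon)^{2L}=3h^2$, and the intended neuron always wins. The differences $Z_i=X_i-Y_i$ thus obey

$$Z_i'=(1-\epsilon f_{wi})Z_i+\epsilon f_{wi}(1-h^2)Z_w .$$

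In particular, $\max_i|Z_i|$ never increases. Let $M$ be its value at the beginning of a copy of $u$. Once $i$ has won in that copy we have $|Z_i|\le(1-\epsilon h^2)M$, and the recursion preserves this bound. Hence $|Z_i^n|\le2(1-\epsilon h^2)^k$.

Since $u$ has full rank, the right-hand sides of (4) for the two runs can be made equal by changing each of the last $L$ stimuli of $Y$ by at most $C(1-\epsilon h^2)^k$. Here $C$ comes from a right inverse of an $N\times L$ matrix and does not depend on $d$. Fix $k$ so that these changes are at most $\delta$.

Now add the same arbitrary vector $\xi_t$, $|\xi_t|\le\delta$, to the $t$-th stimulus of both runs. With the winners held fixed, every weight differs from its original value by at most $2\delta$. By the choice of $\delta$, these are still the true winners, so the endpoints coincide. It follows that $K^n(x,\cdot)$ and $K^n(y,\cdot)$ dominate a common measure of mass $\delta^{nd}$.

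Applying Step 1 to two independent copies of the chain completes the proof. □

### 3.2 The squared norms

For $0\le a<1$ put $\varphi_a(y)=(1-a)^2y+a^2$. This map preserves $[0,1]$, and for $a>0$ its fixed point is $\rho(a)=a/(2-a)$. For $z\in[0,1]^N$ define

$$(T_wz)_i=\varphi_{\epsilon f_{wi}}(z_i),$$

$$A(z,\eta)=\{x\in Q^N:\ \big||x_i|^2-z_i\big|\le\eta\text{ for all }i\}.$$

A stimulus is *$\eta$-typical* for $x$ if $\big||v|^2-1\big|\le\eta$ and $|\langle v,x_i\rangle|\le\eta$ for all $i$. If $\eta\le M$ and $|x_i|^2\le M$ for all $i$, then (3) gives

$$P(v\text{ is not }\eta\text{-typical for }x)\le(2N+1)e^{-d\eta^2/(2M)}. \tag{6}$$

**Lemma 3.** *Let $x\in A(z,\eta)$ and let $v$ be $\eta$-typical for $x$. Then the winner $w$ satisfies $z_w\le\min_jz_j+6\eta$, and the next state lies in $A(T_wz,\eta)$.*

**Proof.** The winner minimizes $|x_i|^2-2\langle v,x_i\rangle$, which is within $3\eta$ of $z_i$. This proves the first claim. With $a=\epsilon f_{wi}$ we have

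$$|x_i'|^2-\varphi_a(z_i)=(1-a)^2(|x_i|^2-z_i)+2a(1-a)\langle v,x_i\rangle+a^2(|v|^2-1).$$

The right-hand side is a convex combination of three numbers of modulus at most $\eta$. □

Thus the errors do not accumulate, however many typical stimuli are presented.

### 3.3 Regular networks

**Condition (R).** The neurons form a connected $\Delta$-regular graph. For some $s\in(0,1)$ we have $f_{ij}=s$ on its edges and $f_{ij}=0$ for all other $i\ne j$.

Rings, tori with four, six or eight neighbors, and complete graphs are examples. Put

$$\kappa=\frac{s(1-s)(1-\epsilon s)^{2\Delta-2}}{\Delta+1}.$$

**Proposition 2.** *Under (R), for all $\epsilon$, $d$ and $t$,*

$$D(t)\ge1-2t(2N+1)\exp(-\kappa^2\epsilon^3d/196).$$

**Proof.** Put $\alpha_1=(1-\epsilon)^2$, $\alpha_s=(1-\epsilon s)^2$ and

$$\ell_k=\rho(\epsilon s)+\alpha_s^k\,\big(\rho(\epsilon)-\rho(\epsilon s)\big)\frac{1-\alpha_1}{1-\alpha_1\alpha_s^\Delta},\qquad 0\le k\le\Delta .$$

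Direct substitution gives

$$\varphi_{\epsilon s}(\ell_k)=\ell_{k+1}\quad(k<\Delta),\qquad\varphi_\epsilon(\ell_\Delta)=\ell_0\le\epsilon. \tag{7}$$

Furthermore,

$$(1-\alpha_s)\big(\rho(\epsilon)-\rho(\epsilon s)\big)=\frac{2\epsilon^2s(1-s)}{2-\epsilon},\qquad 1-\alpha_1\alpha_s^\Delta\le(\Delta+1)(1-\alpha_1).$$

Hence $\ell_k-\ell_{k+1}\ge\kappa\epsilon^2$ for $k<\Delta$. Let $\eta=\kappa\epsilon^2/7$.

For an acyclic orientation $O$ of the graph, put $z(O)_i=\ell_{\operatorname{indeg}(i)}$ and $A_O=A(z(O),\eta)$. Distinct acyclic orientations have distinct indegree vectors, since otherwise the edges on which they differ would contain a directed cycle. The sets $A_O$ are therefore nonempty and pairwise disjoint.

Every acyclic orientation has a sink, that is, a vertex of indegree $\Delta$. By Lemma 3, if $x\in A_O$ and the stimulus is $\eta$-typical, the winner is a sink. By (7) the next state lies in $A_{O'}$, where $O'$ is obtained by reversing all edges at that sink. The orientation $O'$ is again acyclic.

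Fix an acyclic orientation $O_0$, and let $\mathcal O_t$ be the set of orientations reachable from it by exactly $t$ reversals. Let $n_i$ count the reversals at $i$. If the edge $\{i,j\}$ points to $i$ in $O_0$, the reversals at $i$ and $j$ alternate, starting with $i$. So $n_i-n_j$ is $0$ if the edge has its original direction and $1$ otherwise. By connectedness the final orientation determines all differences $n_i-n_j$, and hence determines $t=\sum_in_i$ modulo $N$. In particular, $\mathcal O_t\cap\mathcal O_{t+1}=\emptyset$.

Start one chain in $A_{O_0}$ and another in $A_{O_1}$, with $O_1\in\mathcal O_1$. If all stimuli are typical, then at time $t$ the chains lie in the disjoint sets $\bigcup_{O\in\mathcal O_t}A_O$ and $\bigcup_{O\in\mathcal O_{t+1}}A_O$. The assertion follows from (6) with $M=2\epsilon$. □

On a ring, orient every edge towards its endpoint of smaller index. There is then exactly one sink at each step, and the winners are $1,2,\dots,N,1,2,\dots$ until the first atypical stimulus.

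### 3.4 Positive neighborhood functions

We now drop all regularity of the network and assume the following instead.

**Condition (H).** For $i\ne j$ we have $f_{ij}=g_{ij}q^{m_{ij}}$. Here $g_{ij}>0$, the $m_{ij}$ are positive integers, and $q>0$ is transcendental over the field $F$ generated by the $g_{ij}$.

Consider the Gaussian function $f_{ij}=\exp(-|i-j|^2/(2\sigma^2))$ on a finite subset of $\mathbb Z^k$, or of the hexagonal grid with unit spacing. Taking $q=e^{-1/(2\sigma^2)}$, we see that (H) holds for all but countably many $\sigma>0$. By the Hermite–Lindemann theorem it holds for every algebraic $\sigma>0$. It also holds for almost every positive symmetric $f$: if the entries above the diagonal are algebraically independent, take $q=f_{12}$ and $m_{ij}=1$.

Put $\lambda=1-\epsilon\min_{i,j}f_{ij}<1$. Every $T_w$ has Lipschitz constant at most $\lambda$ in the maximum norm, which we use on $[0,1]^N$.

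For $w\in I^{\mathbb Z}$ and $i\in I$, write $a_k=f_{w_{-k}i}$ and define

$$R_i(w,\epsilon)=\sum_{k\ge1}(\epsilon a_k)^2\prod_{1\le l<k}(1-\epsilon a_l)^2 .$$

The series converges uniformly in $w$ and locally uniformly on the complex disc $|\epsilon-1|<1$, because there $|1-\epsilon a|\le1-a(1-|1-\epsilon|)$ for $0<a\le1$. So $R$ is jointly continuous and holomorphic in $\epsilon$. For $\epsilon\in(0,1)$ we have $R(w,\epsilon)\in[0,1]^N$ and

$$R(Sw,\epsilon)=T_{w_0}R(w,\epsilon).$$

In particular, if two pasts agree in their last $n$ letters, their values of $R$ differ by at most $\lambda^n$.

#### Transversality

The next lemma is proved at $\epsilon=1$, where a winning neuron forgets its history.

**Lemma 4.** *Let $i\ne j$ and let $i$ occur in the past of $w$. If $j$ also occurs in the past of $w$, or if $w$ is periodic, then $R_i(w,\cdot)\not\equiv R_j(w,\cdot)$.*

**Proof.** Let $n\ge0$ be the least integer with $w_{-n-1}=i$. Then $a_{n+1}=1$, and near $\epsilon=1$

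$$R_i(w,\epsilon)=\sum_{k=1}^{n+1}(\epsilon a_k)^2\prod_{l<k}(1-\epsilon a_l)^2+O\big((1-\epsilon)^2\big).$$

Thus $R_i(w,1)$ and $\partial_\epsilon R_i(w,1)$ are polynomials in $q$ over $F$. By transcendence, the two numbers determine the two polynomials.

For $n\ge1$, only the terms $k=n$ and $k=n+1$ contribute to the highest power of $q$. Together they contribute

$$(\epsilon^{2n}+\epsilon^{2n+2})(a_1\cdots a_n)^2.$$

So the leading coefficient of $\partial_\epsilon R_i(w,1)$ is $2n+1$ times that of $R_i(w,1)$. For $n=0$ this ratio is $2$. Hence the function $R_i(w,\cdot)$ determines the time of the last win of $i$. Two neurons cannot win at the same time, which settles the case where $j$ occurs in the past.

Suppose now that $w$ has period $\omega$ and does not contain $j$. With $a_k'=f_{w_{-k}j}$,

$$\Big(1-\prod_{k\le\omega}(1-a_k')^2\Big)R_j(w,1)=\sum_{k\le\omega}(a_k')^2\prod_{l<k}(1-a_l')^2 .$$

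Let $m\ge1$ be the least exponent of $q$ among the $a_k'$. The bracket on the left has lowest term of degree $m$, and the right-hand side has lowest term of degree $2m$. The polynomial $R_i(w,1)$ has constant term $1$, so it cannot equal $R_j(w,1)$. □

Let $E_0$ be the set of $\epsilon\in(0,1)$ for which $R_i(w,\epsilon)=R_j(w,\epsilon)$ for some periodic $w$, some letter $i$ of $w$ and some $j\ne i$. By Lemma 4, $E_0$ is countable.

#### Entropy

Define

$$\Sigma_\epsilon=\{w:\ R_{w_t}(S^tw,\epsilon)=\min_jR_j(S^tw,\epsilon)\text{ for all }t\in\mathbb Z\}.$$

This set is shift invariant, and $\{(w,\epsilon):w\in\Sigma_\epsilon\}$ is closed in $I^{\mathbb Z}\times(0,1)$.

**Lemma 5.** *If $\epsilon\notin E_0$, then $\Sigma_\epsilon$ has at most $e^{o(n)}$ words of length $n$.*

**Proof.** Let $\mu$ be an invariant probability on $\Sigma_\epsilon$. The past determines $R(w,\epsilon)$, and so determines $w_0$ unless the minimum is tied. To prove that $\mu$ has entropy zero, it suffices to show for $i\ne j$ that

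$$Z=\{w:\ w_0=i,\ R_i(w,\epsilon)=R_j(w,\epsilon)\}$$

is a null set.

Suppose $\mu(Z)>0$. By Poincaré recurrence there is a word $u$, of length $l\ge1$, such that

$$Z_u=\{w\in Z\cap S^{-l}Z:\ w_0\cdots w_{l-1}=u\}$$

has positive measure. Along $u$, the coordinates $i$ and $j$ are transformed by affine contractions $\Phi_i$ and $\Phi_j$ of the line. These agree at the point $R_i(w,\epsilon)$ for every $w\in Z_u$.

If $\Phi_i=\Phi_j$, their fixed points agree, and the periodic repetition of $u$ shows that $\epsilon\in E_0$. Otherwise they agree at just one point $y$, so $R_i=R_j=y$ on $Z_u$. By recurrence again, there are $w\in Z_u$ and $n\ge1$ with $S^nw\in Z_u$. Both coordinate maps along $w_0\cdots w_{n-1}$ then fix $y$, and repeating this word shows that $\epsilon\in E_0$. Either case contradicts the assumption. □

Let $E_1$ be the set of $\epsilon\in(0,1)\setminus E_0$ for which $R_i(w,\epsilon)=R_j(w,\epsilon)$ for some $w\in\Sigma_\epsilon$ and two distinct letters $i,j$ of its past. Put $E=E_0\cup E_1$.

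**Lemma 6.** *The set $E$ has Hausdorff dimension zero.*

**Proof.** Fix $i\ne j$, an integer $k$ and a compact interval $J\subset(0,1)$. Let $W$ be the compact set of sequences with both $i$ and $j$ among $w_{-k},\dots,w_{-1}$, and put $H_w=R_i(w,\cdot)-R_j(w,\cdot)$. Since there are countably many choices to consider, it suffices to treat

$$E'=\{\epsilon\in J\setminus E_0:\ H_w(\epsilon)=0\text{ for some }w\in W\cap\Sigma_\epsilon\}.$$

By Lemma 4 we may apply Lemma 1, obtaining constants $C$ and $M$. Let $\lambda_J<1$ be the largest value of $\lambda$ on $J$.

Fix $\gamma>0$ and $\epsilon_0\in J\setminus E_0$. By Lemma 5 there is $n_0$ such that $\Sigma_{\epsilon_0}$ has at most $e^{\gamma n_0}$ words of length $n_0$. By closedness and compactness, $\epsilon_0$ has a neighborhood $J_0$ in $J$ on which every word of length $n_0$ in $\Sigma_\epsilon$ is one of these. Hence, for multiples $n\ge k$ of $n_0$, the sequences in $W\cap\bigcup_{\epsilon\in J_0}\Sigma_\epsilon$ have at most $e^{\gamma n}$ different blocks $w_{-n}\cdots w_{-1}$. Choose one representative sequence for each block.

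If $\epsilon\in E'\cap J_0$, then $|H_{w'}(\epsilon)|\le2\lambda_J^n$ for some representative $w'$. For large $n$, the set $E'\cap J_0$ is therefore covered by $Ce^{\gamma n}$ intervals of length $C(2\lambda_J^n)^{1/M}$. Its dimension is at most $\gamma M/\log(1/\lambda_J)$. Countably many such $J_0$ cover $J\setminus E_0$, so the same bound holds for $E'$. Now let $\gamma\to0$. □

#### Periodicity

An *$\eta$-path* is a sequence $z^{t+1}=T_{w_t}z^t$ in $[0,1]^N$ with $z^t_{w_t}\le\min_jz_j^t+\eta$ at each step. A *strict cycle* is a periodic $0$-path each of whose points has a unique smallest coordinate.

Every strict cycle has at least two different winners. Indeed, a cycle with the single winner $w$ would be the fixed point of $T_w$, at which $z_j=\rho(\epsilon f_{wj})<\rho(\epsilon)=z_w$ for $j\ne w$.

**Proposition 3.** *Assume (H) and let $\epsilon\notin E$. There is a finite union $\Gamma$ of strict cycles with the following property. For every $\zeta>0$ there are $n$ and $\eta>0$ such that every $6\eta$-path is within $\zeta$ of $\Gamma$ at time $n$.*

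**Proof.** Take an infinite $0$-path and extend its winners arbitrarily to a sequence $w\in I^{\mathbb Z}$. Since $z^t-R(S^tw,\epsilon)\to0$, the limit points of $S^tw$ as $t\to\infty$ form a subshift of $\Sigma_\epsilon$. Let $\mathcal M$ be a minimal subshift contained in it, and let $I'$ be its set of letters.

As $\epsilon\notin E$, for each $w'\in\mathcal M$ the letter $w_0'$ is the unique minimizer of $R_i(w',\epsilon)$ over $i\in I'$. By compactness it is so with a uniform margin. Hence a fixed finite number of preceding letters determines $w_0'$. Every element of $\mathcal M$ is thus eventually periodic, and by minimality $\mathcal M$ is a periodic orbit. Since $\epsilon\notin E_0$, there are no ties with neurons outside $I'$ either. Therefore $R(\mathcal M,\epsilon)$ is a strict cycle, and our path accumulates on it.

Each strict cycle has an open neighborhood in which all $0$-paths follow its winners and approach it by a factor of at most $\lambda$ per step. We have shown that every $0$-path enters such a neighborhood. The space of $0$-paths $(z^0,w_0,w_1,\dots)$ is compact, and lying in a given neighborhood at a given time is an open condition. So finitely many cycles and a bounded entrance time suffice. Let $\Gamma$ be the union of these cycles, and choose $n$ so that all $0$-paths are within $\zeta/2$ of $\Gamma$ at time $n$.

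If no $\eta>0$ had the required property, we could let $\eta\to0$ and select counterexamples with the same first $n$ winners and convergent initial points. The limit would begin a $0$-path at distance at least $\zeta$ from $\Gamma$ at time $n$, which is impossible. □

## 4 Main results

Recall that $P$ is uniform on the unit ball of $\mathbb R^d$ and that (2) holds.

**Theorem 1.** *For every $f$ and $\epsilon$ there is $C$ such that, for all large $d$, the chain is uniformly ergodic and*

$$\tau\le e^{Cd},\qquad 1-r_*\ge e^{-Cd}.$$

**Proof.** Put $a=\delta^{(2N+n)d}$ in Proposition 1. Submultiplicativity gives $\tau\le(N+n)\lceil1/a\rceil$ and $r_*\le(1-a)^{1/(N+n)}\le1-a/(N+n)$. □

**Theorem 2.** *Under (R), for every $\epsilon\in(0,1)$ and every $d$,*

$$\tau\ge\frac{\exp(\kappa^2\epsilon^3d/196)}{8N+4}.$$

*In particular, $\tau=e^{\Theta(d)}$ as $d\to\infty$.*

**Proof.** Combine Proposition 2 with Theorem 1. □

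**Remark 1.** Rings with $N\ge4$ satisfy the assumptions on $f$ in Propositions 1(ii) and 3 of [14]. The state space there is the set $D_2$ of states with at least one component different from all the others. By (2), our chain enters $D_2$ almost surely in one step. Hence a minorization $K^m(x,\cdot)\ge\nu_m$ on $D_2$, as in Theorem 1(iii) of [14], gives $\tau\le1+m\lceil1/\nu_m(D_2)\rceil$. By Theorem 2, $m/\nu_m(D_2)$ must grow exponentially in $d$.

**Theorem 3.** *Assume (H). There is a set $E\subset(0,1)$ of Hausdorff dimension zero, depending only on $f$, with the following property. For each $\epsilon\notin E$ there are $c,C>0$, an integer $n$ and finitely many non-constant periodic sequences of neurons such that, for all large $d$:*

*(i) For every initial state, with probability at least $1-e^{-cd}$, the winners $w_t$ for $n\le t\le n+e^{cd}$ follow one of these sequences, which is determined by $X^n$.*

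*(ii) With $\pi$-probability at least $1-e^{-cd}$, a single Voronoi cell has $P$-measure at least $1-e^{-cd}$.*

*(iii) $e^{cd}\le\tau\le e^{Cd}$.*

*(iv) $e^{-Cd}\le1-r_*\le e^{-cd}$.*

**Proof.** The bounds involving $C$ come from Theorem 1. Take $E$ and $\Gamma$ from Section 3.4. For $z\in\Gamma$, let $w(z)$ be the index of its smallest coordinate and put $Tz=T_{w(z)}z$. Then $T$ permutes $\Gamma$ and has no fixed point.

Choose $\zeta\in(0,1)$ so that the two smallest coordinates of each $z\in\Gamma$ differ by more than $6\zeta$, and distinct points of $\Gamma$ are more than $2\zeta$ apart. The sets $A_z=A(z,\zeta)$ are then disjoint. Apply Proposition 3 with $\zeta/2$, obtaining $n$ and $\eta\le\zeta/2$, and put

$$\beta=(2N+1)e^{-d\eta^2/2}.$$

By Lemma 3 and (6), for $x\in A_z$,

$$\Pr\big(w_0=w(z),\ X^1\in A_{Tz}\mid X^0=x\big)\ge1-\beta. \tag{8}$$

For arbitrary $x$, put $z_i^0=|x_i|^2$ and $z^{t+1}=T_{w_t}z^t$. As long as the stimuli are $\eta$-typical, Lemma 3 shows that this is a $6\eta$-path and that $X^t\in A(z^t,\eta)$. Consequently

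$$K^n\Big(x,\bigcup_{z\in\Gamma}A_z\Big)\ge1-n\beta\qquad\text{for all }x\in Q^N. \tag{9}$$

Statement (i) follows from (8) and (9) for any $c<\eta^2/4$. Integrating (9) against $\pi$ and using (8) gives (ii). Starting one chain in $A_z$ and another in $A_{Tz}$ gives $D(t)\ge1-2t\beta$, which proves (iii).

For (iv) we need lower bounds on $D(t)$ at arbitrarily large times. Let $\omega$ be a common period of the cycles. For a multiple $m$ of $\omega$, let $u(z,m)$ be the word $w(z)\,w(Tz)\cdots w(T^{m-1}z)$. There are two cases.

*Case 1: for some $z$, none of the words $u(z,m)$ has full rank.* Given $m$, choose $\xi\in\mathbb R^N\setminus\{0\}$ orthogonal to all the vectors $b_t$ of this word. For $d\ge N$ we may choose $x\in A_z$ with linearly independent components. Then $y=\sum_i\xi_ip_0(i)x_i$ is nonzero.

For every orthogonal map $U$ we have $Ux\in A_z$. By (4) and (8),

$$K^m\Big(Ux,\Big\{x':\sum_i\xi_ix_i'=Uy\Big\}\Big)\ge(1-\beta)^m .$$

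As $U$ varies we obtain uncountably many disjoint sets, so one of them is null for $K^m(x,\cdot)$. Hence $D(m)\ge(1-\beta)^m$ for all multiples $m$ of $\omega$, and $r_*\ge1-\beta$.

*Case 2: for every $z$, some word $u(z,m)$ has full rank.* Since prefixing preserves full rank, there is one multiple $L$ of $\omega$ such that all $u(z,L)$ have full rank. For large $d$, choose a multiple $m$ of $\omega$ with $\max(n,L,d)\le m\le2d$.

Let $x,y\in A_z$. Denote by $\mu_x$ the law of the right-hand side of (4) for the initial state $x$, the fixed word $u(z,m)$ and independent stimuli. By (8), $\|K^m(x,\cdot)-\mu_x\|\le m\beta$, and likewise for $y$.

The differences $p_0(i)(x_i-y_i)$ have norm at most $2\lambda^m$. By full rank they can be absorbed into fixed translations of the last $L$ stimuli, each of norm at most $C_1\lambda^m$. The translation bound of Section 2 therefore gives

$$\|K^m(x,\cdot)-K^m(y,\cdot)\|\le\gamma:=2m\beta+C_1Ld\lambda^m. \tag{10}$$

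The number $\gamma$ is exponentially small in $d$, and we may assume $\gamma\le1/36$.

Fix a point $x_z$ in each $A_z$. For a bounded measurable function $\psi$ on $Q^N$ put

$$\operatorname{osc}\psi=\sup\psi-\inf\psi,\qquad[\psi]=\max_{z,z'}|\psi(x_z)-\psi(x_{z'})|,\qquad\langle\psi\rangle=\max_z\operatorname{osc}(\psi|_{A_z}).$$

By (8), the chain returns from $A_z$ to $A_z$ in $m$ steps with probability at least $1-\gamma$. By (8) and (9), it reaches $\bigcup_zA_z$ in $m$ steps from any state with probability at least $1-\gamma$. These two facts and (10) give, respectively,

$$\begin{aligned}
[K^m\psi]&\ge[\psi]-2\langle\psi\rangle-2\gamma\operatorname{osc}\psi,\\
\operatorname{osc}K^m\psi&\le[\psi]+2\langle\psi\rangle+2\gamma\operatorname{osc}\psi,\\
\langle K^m\psi\rangle&\le\gamma\operatorname{osc}\psi.
\end{aligned}$$

Suppose that

$$\operatorname{osc}\psi\le2[\psi],\qquad\langle\psi\rangle\le4\gamma[\psi]. \tag{11}$$

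Then

$$[K^m\psi]\ge(1-12\gamma)[\psi],\qquad\operatorname{osc}K^m\psi\le(1+12\gamma)[\psi],\qquad\langle K^m\psi\rangle\le2\gamma[\psi].$$

Since $\gamma\le1/36$, the function $K^m\psi$ again satisfies (11). The indicator $\psi$ of any $A_z$ satisfies (11) with $[\psi]=1$, because $\Gamma$ has at least two points. By induction,

$$D(km)\ge[K^{km}\psi]\ge(1-12\gamma)^k\qquad\text{for all }k.$$

Thus $r_*\ge(1-12\gamma)^{1/m}\ge1-12\gamma$. After decreasing $c$, this proves (iv). □

**Remark 2.** The lower bounds on $\tau$ use $P$ only through the probability of an atypical stimulus. They therefore hold, with other constants, for the uniform distribution on a cube. To see this, rescale the cube to $[-\sqrt{3/d},\sqrt{3/d}]^d$ and replace (3) by Hoeffding's inequality.

## 5 Conclusion

The results limit how far the ergodic theorem of [14] can be strengthened.

1- Under the assumptions of that theorem, no general bound on the mixing time can be subexponential in $d$. A ring of four neurons with uniform data on a ball is already a counterexample. For such data, an exponential bound holds in large dimension for every $f$ satisfying (2).

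2- Aperiodicity may take an exponentially long time to become visible. Under the assumptions of Theorem 3, even the stationary network typically sends almost all stimuli to one neuron, and that neuron changes periodically.

3- The results concern a fixed network and learning rate as $d\to\infty$, and the constants $c$ and $C$ are not matched. We have not decided whether mixing is faster for $\epsilon\in E$. The lower bounds do not cover finite-range neighborhoods on irregular networks, and (2) excludes step neighborhoods, in which the neighbors have the same gain as the winner.
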